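# Convergence and jamming of growth transformations for rational functions

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Discriminative training of a discrete model maximizes a ratio $R=P/Q$ of homogeneous polynomials with non-negative coefficients. The classical tool is the extended Baum transformation [10], which adds a constant $C$ to the derivatives in the Baum–Eagon formula [2]. Kanevsky [12] proved that one step increases a general smooth function once $C$ is large enough. He ended by asking how to compute the constants, and proposed to optimize $C$ along with the other parameters. Behind this lies a more basic question: can the constants be chosen so that repeated steps lead to a stationary point?

We show that in general they cannot, and we determine the denominators for which success is guaranteed, allowing for extra linear factors (Theorem 1).

- Suppose that every edge of the Newton polytope of $Q$ is parallel to a difference of two coordinate vectors. Then for every bounded $R$ with denominator $Q$ times linear forms, explicit constants give convergent, asymptotically stationary iterates from every interior start.
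- For every other $Q$, we construct a conditional likelihood with denominator $Q$ times linear forms, in additional variables, on which the iteration fails. It fails from every interior start and for every sequence of constants that preserves positivity and growth. This happens although $\log R$ is concave in the logarithms of the parameters.

So for the second class no rule for the constant is enough, and the formula has to change. We give a modified transformation whose iterates converge and are asymptotically stationary for every bounded $R$ (Theorem 2). We also explain why the Gaussian formulas of [12] do not have this defect.

Wegmann [16] pointed out that convergence of the extended Baum iteration is a tacit assumption of the field, and Heigold, Ney and Schlüter [11] note how little is known about it. Convergence theorems for related multiplicative updates, such as [14] and [6], require an objective that is regular up to the boundary. This excludes a conditional likelihood that is singular at a zero of its denominator. Convergence to a non-stationary point through shrinking steps is called jamming, and Wolfe [17] exhibited it for a particular step rule in constrained gradient methods. Chen, Li and So [5] showed that mirror descent can stall for any finite number of steps. The failure found here is permanent and does not depend on the step rule.

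## 2 Iterated transformations for discrete parameters

The variables $z_1,\dots,z_N$ are divided into rows. Let $D$ be the set of points with positive coordinates that sum to one in each row. Let $P,Q$ be non-zero homogeneous polynomials of the same degree $m\ge1$ with non-negative coefficients. We write $Q=\sum_b q_bz^b$, where $b$ runs over the exponents with $q_b>0$. For $R=P/Q$ the transformation of [10], [12] is

$$\hat z_j=\frac{z_j(\partial_jR(z)+C)}{\sum_{l\in \mathrm{row}(j)}z_l(\partial_lR(z)+C)}. \tag{1}$$

A real constant $C$ is *admissible* at $z$ if $\hat z\in D$ and $R(\hat z)\ge R(z)$. A *run* is a sequence $z^0,z^1,\dots$ in $D$ obtained from (1) with admissible constants, chosen in any way.

The numerator and denominator counts are

$$\alpha_j=z_j\partial_j\log P,\qquad \beta_j=z_j\partial_j\log Q .$$

They are non-negative, and $\sum\alpha_j=\sum\beta_j=m$. Put

$$\Gamma_j=\sum_{l\in\mathrm{row}(j)}(\alpha_l-\beta_l),\qquad g_j=\alpha_j-\beta_j-\Gamma_jz_j,\qquad h=\frac{R(z)}{C}.$$

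For $C\ne0$, formula (1) becomes

$$\hat z_j=\frac{z_j+h(\alpha_j-\beta_j)}{1+h\Gamma_j}=z_j+\frac{hg_j}{1+h\Gamma_j}. \tag{2}$$

The stationary points of $R$ in $D$ are the zeros of $g$. Since a limit may lie where $R$ is undefined, we use the following notion. A sequence in $D$ along which $R$ does not decrease is *asymptotically stationary* if

1. it converges to a point $z^*$ in the closure of $D$;
2. $\liminf|g(z^k)|=0$;
3. $z^*$ satisfies the Karush–Kuhn–Tucker conditions whenever $Q(z^*)>0$.

If $Q(z^*)>0$, then $P(z^*)>0$ as well, and $g_j/z_j$ extends continuously to $z^*$. Condition 3 says that its value there is at most zero, with equality when $z_j^*>0$.

We call $R$ *balanced* if $P$ and $Q$ are homogeneous of equal degrees in each row separately. This is automatic for a single row. In the balanced case $\Gamma=0$, formula (1) requires $C\ne0$, and (2) reads $\hat z=z+hg$.

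Below, $c$ and $K$ denote positive constants that may change from line to line and do not depend on the step $k$.

**Lemma 1** *Let $R$ be balanced and let $P=pz^a$ be a monomial.*

*(a) At a point with $g\ne0$, every admissible constant is positive.*

*(b) If $g\to0$ along a sequence in $D$, then $R\to\sup_DR$ along it.*

*Proof*
(a) The function $\log R$ is concave in $\log z$, with gradient $g$. Hence

$$\log R(\hat z)-\log R(z)\le\sum_j g_j\log(1+hg_j/z_j).$$

The right side is negative when $h<0$.

(b) Put $\pi_b(z)=q_bz^b/Q(z)$, so that $g=a-\sum\pi_bb$. It suffices to consider a subsequence on which $\pi$ tends to some $\pi^*$. Then $\sum\pi^*_bb=a$. Averaging the identity $\log(p\pi_b/q_b)=(b-a)\cdot\log z+\log R$ gives

$$\log R(z)=\sum_b\pi_b^*\log\frac{p\,\pi_b(z)}{q_b}\qquad\text{for all }z\in D .$$

By Gibbs' inequality this is at most $\sum\pi^*_b\log(p\pi^*_b/q_b)$, and it tends to that value along the subsequence. Q.E.D.

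## 3 An example in which all constants fail

Let $z_1,\dots,z_4$ be the probabilities of four words, forming one row. There are three utterances, each with one competing transcription. The correct transcriptions are $(2)$, $(1,3)$, $(3)$, and their competitors are $(1)$, $(2,2)$, $(4)$. With equal acoustic scores, the conditional likelihood is

$$R=\frac{z_2}{z_1+z_2}\cdot\frac{z_1z_3}{z_1z_3+z_2^2}\cdot\frac{z_3}{z_3+z_4}. \tag{3}$$

Its supremum is $1$, as one sees by taking $z$ proportional to $(\delta^3,\delta^2,1,\delta)$ with $\delta\to0$.

Write the three factors as $1-p_1$, $1-p_2$, $1-p_3$. Then

$$g=(p_2-p_1,\ \ p_1-2p_2,\ \ p_2+p_3,\ \ -p_3).$$

By Lemma 1, all steps of a run have $h>0$. The linear form $V=3z_1+2z_2$ changes by the rule $\hat V=V-h(p_1+p_2)$.

We claim that $p_1+p_2\ge\sqrt V/4$ throughout $D$. Since $V<3$, this is clear if $p_1$ or $p_2$ is at least $1/2$. Otherwise $z_1<z_2$ and $z_2^2<z_1z_3$, so

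$$p_1+p_2\ge\frac{z_1}{2z_2}+\frac{z_2^2}{2z_1}\ge\sqrt{z_2}\ge\sqrt{V/5}.$$

It follows that $\sqrt{\hat V}\le\sqrt V-h/8$. Therefore every run satisfies

$$\sum_k h_k\le8\sqrt{V(z^0)}. \tag{4}$$

Now $z_3+z_4$ never decreases, and $\hat z_4=z_4\,(1-h/(z_3+z_4))$. These multipliers are positive, so (4) shows that $z_4$ decreases to a positive limit $z_4^*$. Thus along every run

$$|g_4|\ge z_4^*>0,\qquad R\le1-z_4^*<\sup R .$$

The loss can be almost total. From the start $(\delta,\delta,\delta,1-3\delta)$, inequality (4) gives $R(z^k)\le3\delta+8\sqrt{5\delta}$ for all $k$.

*Remark:* The damage spreads to unrelated parameters. Multiply (3) by a ratio of two homogeneous polynomials of degree $d$, with non-negative coefficients, in further variables of the same row. The bound (4) still holds for positive constants, so each new variable moves by at most $8d\sqrt{V(z^0)}$ in total. This is so even if the new factor has a well-behaved interior maximum.

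## 4 Criterion for convergence

For a set $S$ of indices, write $b(S)=\sum_{j\in S}b_j$. Let $\mathrm{ord}_SQ$ be the least value of $b(S)$ over the exponents of $Q$.

We call $Q$ *greedy* if for every chain $S_1\subset\dots\subset S_r$ there is one exponent $b$ of $Q$ with $b(S_i)=\mathrm{ord}_{S_i}Q$ for all $i$.

This says that $n\mapsto\min_b n\cdot b$ is linear on each cone given by an ordering of the coordinates of $n$. Equivalently, the Newton polytope of $Q$ is a generalized permutohedron: each of its edges is parallel to some $e_i-e_j$ (see [9], [15]). Our proofs use only the definition by chains.

In what follows, linear forms are non-zero and have non-negative coefficients. A linear form is greedy: among its variables, choose one that belongs to the fewest sets of the chain. A product of greedy polynomials is greedy, since the minimizing exponents add. Other examples are elementary symmetric polynomials, spanning tree polynomials and, more generally, Lorentzian polynomials [4]. The polynomials $z_1z_3+z_2^2$ and $z_1z_2+z_3z_4$ are not greedy.

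The constant we use is computed from the counts of the function being maximized:

$$C=5m\,\omega(z)R(z),\qquad \omega(z)=\max_j\frac{\alpha_j+\beta_j}{z_j}. \tag{5}$$

**Theorem 1** *Let $Q$ be a non-zero homogeneous polynomial of positive degree with non-negative coefficients. Consider functions $R=P/(QL)$ of the kind described in Section 2, where $L$ is a product of linear forms, possibly empty and possibly involving additional variables.*

*(a) Suppose that $Q$ is greedy. For every such $R$ that is bounded on $D$, and every $z^0\in D$, the constants (5) are admissible and give an asymptotically stationary run. If in addition $R$ is balanced and $P$ is a monomial, then $R(z^k)\to\sup_DR$.*

*(b) Suppose that $Q$ is not greedy. Then there is such a function $R\le1$, on a single row and with a monomial numerator, for which every run from every start converges and satisfies*

$$\liminf|g(z^k)|>0,\qquad \lim R(z^k)<\sup\nolimits_DR .$$

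*Moreover, for each $\eta>0$ there is a non-empty open set of starts from which every run has $R(z^k)\le\eta\sup_DR$ for all $k$.*

*Remark:* The theorem classifies denominators, with the numerator and the linear factors left free. In the language of Section 3, linear factors come from one-word utterances. Part (b) does not say that every function with a non-greedy denominator is bad. Proposition 1 below shows that, for bounded $R$ and the constants (5), failure is possible only at a zero of the denominator.

## 5 Proof of Theorem 1 for greedy denominators

Since $QL$ is greedy, we may absorb $L$ into $Q$. We first show, for any denominator, that $\sum h_k<\infty$ is the only way to fail. We then exclude this for greedy denominators.

### 5.1 Growth and convergence

The following estimate underlies iterative scaling [7] and its extension to hidden variables [11]. Here $rz$ denotes the point with coordinates $r_jz_j$.

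**Lemma 2** *For positive $r_1,\dots,r_N$,*

$$\log R(rz)-\log R(z)\ge\sum_j\Big[\alpha_j\log r_j-\frac{\beta_j}{m}(r_j^m-1)\Big].$$

*Proof*
Jensen's inequality gives $\log(P(rz)/P(z))\ge\sum\alpha_j\log r_j$. The inequality of arithmetic and geometric means gives $r^b\le\sum_j(b_j/m)r_j^m$, and hence $Q(rz)/Q(z)\le\sum(\beta_j/m)r_j^m$. Apply $\log u\le u-1$. Q.E.D.

We also need a gradient inequality that remains valid near the zeros of $Q$. For $B\ge0$ put

$$W(z,B)=\sum_j\frac{g_j^2}{1+Bz_j}.$$

**Lemma 3** *Fix $R^*>0$ and put $\varepsilon(z)=1-R(z)/R^*$. There are $c,\varepsilon_0>0$ and $\delta\in(0,1]$ such that*

$$W(z,B)\ge c\,\varepsilon(z)^2$$

*whenever $z\in D$, $0<\varepsilon(z)<\varepsilon_0$ and $0\le B\le\varepsilon(z)^{-\delta}$.*

The proof is in the Appendix.

**Proposition 1** *Let $R$ be bounded on $D$, with any denominator. The constants (5) are admissible, and the resulting run converges to a point $z^*$. If $\sum h_k=\infty$, the run is asymptotically stationary. If $\sum h_k<\infty$, then $Q(z^*)=0$.*

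*Proof*

**Step 1.** We have $1/h=5m\omega$, $|\Gamma_j|\le\omega$ and $|g_j|\le2\omega z_j$. Put

$$x_j=\frac{\hat z_j}{z_j}-1=\frac{g_j}{z_j(1/h+\Gamma_j)}.$$

Since $4m\omega\le1/h+\Gamma_j\le6m\omega$, we get $|x_j|\le1/(2m)$. In particular $\hat z\in D$.

In this range $\log(1+x)\ge x-x^2$ and $((1+x)^m-1)/m\le x+mx^2$. Also $\sum z_jx_j=0$ over each row. Writing $\lambda^2=\sum z_jx_j^2$, Lemma 2 gives

$$\log\frac{R(\hat z)}{R(z)}\ge\sum_jg_jx_j-m\omega\lambda^2\ge3m\omega\lambda^2 .$$

Put $T=\sum g_j^2/z_j$. Then $\lambda\ge\sqrt T/(6m\omega)$, so

$$\log\frac{R(\hat z)}{R(z)}\ge\tfrac12\lambda\sqrt T\ge\tfrac5{12}hT. \tag{6}$$

This proves admissibility.

**Step 2.** We use Łojasiewicz's finite length argument, in the form given in [1]. Let $R^*=\lim R(z^k)$ and $\varepsilon_k=\varepsilon(z^k)$. If some $\varepsilon_k$ is zero, then (6) gives $g(z^k)=0$, and the run is constant from there on.

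Otherwise, note that $T\ge BW(z,B)$. Lemma 3 with $B=\varepsilon_k^{-\delta}$ gives $T_k\ge c\varepsilon_k^{2-\delta}$ for large $k$. By (6),

$$\varepsilon_k-\varepsilon_{k+1}\ge\frac{R(z^0)}{R^*}\log\frac{R(z^{k+1})}{R(z^k)}\ge c\lambda_k\varepsilon_k^{1-\delta/2}.$$

Hence

$$|z^{k+1}-z^k|\le\lambda_k\le K\big(\varepsilon_k^{\delta/2}-\varepsilon_{k+1}^{\delta/2}\big),$$

and the run converges.

**Step 3.** By (6), $\sum h_kT_k<\infty$. If $\sum h_k=\infty$, it follows that $\liminf T_k=0$, and so $\liminf|g(z^k)|=0$.

Suppose that $Q(z^*)>0$. Then $\omega$ is bounded along the run, so $\sum h_k=\infty$. The limits $d_j=\lim g_j/z_j$ exist and satisfy $\sum z_j^*d_j^2=0$. If some $d_j$ were positive, we would have $z_j^*=0$, while by (2) the positive sequence $z_j^k$ would eventually increase. So all $d_j\le0$, which gives condition 3. Q.E.D.

### 5.2 Greedy denominators do not jam

**Lemma 4** *Let $Q$ be greedy and let $S$ be a non-empty proper set of indices. Put $t=\max_{j\in S}z_j/\min_{j\notin S}z_j$. If $t\le1$, then*

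$$\sum_{j\in S}\beta_j\le\mathrm{ord}_SQ+Kt,$$

*where $K$ depends only on $Q$.*

*Proof*
Number the variables so that $z_1\le\dots\le z_N$, with those of $S$ first. Put $S_i=\{1,\dots,i\}$ and $t_i=z_i/z_{i+1}\le1$. Then $t=t_{|S|}$ and

$$z^b=z_N^m\prod_{i<N}t_i^{\,b(S_i)} .$$

Let $v$ be an exponent of $Q$ that minimizes all the $b(S_i)$. If $b(S)>\mathrm{ord}_SQ$, then $z^b\le tz^v\le tQ(z)/q_v$. The claim follows, because $\sum_{j\in S}\beta_j$ is the average of $b(S)\le m$ with weights $q_bz^b/Q(z)$. Q.E.D.

Now let $Q$ be greedy, and suppose that the run of Proposition 1 has $\sum h_k<\infty$. Then $Q(z^*)=0$, so $S=\{j:z^*_j=0\}$ is non-empty. It does not contain a whole row.

Consider points of $D$ whose coordinates in $S$ equal $\tau\to0$, while the others stay bounded below. At these points $R$ has the order of $\tau^{\mathrm{ord}_SP-\mathrm{ord}_SQ}$. Since $R$ is bounded, $\mathrm{ord}_SP\ge\mathrm{ord}_SQ$. Consequently $\sum_{j\in S}\alpha_j\ge\mathrm{ord}_SQ$ everywhere in $D$.

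Put $V=\sum_{j\in S}z_j$. Along the run, the coordinates outside $S$ are bounded below. Lemma 4 therefore gives

$$\sum_{j\in S}(\alpha_j-\beta_j)\ge-KV$$

for large $k$. The numerators $z_j+h(\alpha_j-\beta_j)$ in (2) are positive, and $\Gamma_j\le m$. Hence

$$V(z^{k+1})\ge V(z^k)\,\frac{1-Kh_k}{1+mh_k}.$$

As $\sum h_k<\infty$, the sequence $V(z^k)$ stays away from zero. This contradicts the definition of $S$.

Thus $\sum h_k=\infty$, and the run is asymptotically stationary. For a balanced $R$ with a monomial numerator, Lemma 1(b) and monotonicity give $R(z^k)\to\sup R$. This proves part (a).

## 6 Proof of Theorem 1 for the other denominators

Let $Q$ have degree $m$ and not be greedy. We construct a positive linear function $V$ on $D$ that loses at least $ch\sqrt V$ at each step, as in Section 3.

**Step 1. A shortest bad chain.** Choose a chain $S_1\subset\dots\subset S_r$ with no common minimizing exponent and with $r$ as small as possible. Then $r\ge2$. By minimality and homogeneity, the sets are distinct, non-empty and proper. Put

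$$u_i(b)=b(S_i)-\mathrm{ord}_{S_i}Q\in\{0,\dots,m\}.$$

No exponent has $u(b)=0$. Removing $S_1$ or $S_r$ leaves a chain that has a common minimizer. So $Q$ has exponents $v,w$ with

$$u(v)=(\kappa,0,\dots,0),\qquad u(w)=(0,\dots,0,\kappa'),\qquad1\le\kappa,\kappa'\le m .$$

Choose $v$ with the least possible $\kappa$.

Set $s=2m$ and give the variables the integer weights

$$n=s\,\mathbf 1_{S_1}+(sm+1)\sum_{i=2}^r\mathbf 1_{S_i}.$$

For every exponent $b$,

$$n\cdot(b-v)=s\,(u_1(b)-\kappa)+(sm+1)\sum_{i\ge2}u_i(b)\ge0 . \tag{7}$$

Indeed, if the last sum is zero, this follows from the choice of $\kappa$. Otherwise the expression is at least $1$. In particular $n\cdot(w-v)\ge1$.

The weights are constant on each of the blocks

$$A_1=S_1,\qquad A_i=S_i\setminus S_{i-1}\quad(2\le i\le r),\qquad A_{r+1}=\{1,\dots,N\}\setminus S_r .$$

They decrease from block to block and vanish on $A_{r+1}$.

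**Step 2. The function.** The weights of $A_1$ and $A_2$ differ by $s$. Add $s-1$ new variables, one for each integer weight strictly between them. Let $I$ be the set of indices of all variables so far. Add two more variables $x,y$ of weight zero, and put all variables in one row. Define

$$R_0=\frac{q_vz^v}{Q(z)}\prod_{(i,j)}\frac{z_j}{z_i+z_j},\qquad R=R_0\cdot\frac{x}{x+y}. \tag{8}$$

The product runs over ordered pairs of distinct indices in $I$ with $n_i\ge n_j$.

This function has the form required by the theorem, and each of its factors is at most one. Since $R_0$ is homogeneous of degree zero and does not involve $x,y$, we have $\sup R=\sup R_0$. Also $g_y=-y/(x+y)\ne0$, so every run has $h_k>0$ by Lemma 1(a).

Put $V=\sum n_jz_j$. Then $\hat V=V-hE$, where

$$E=-n\cdot g=\sum_b\frac{q_bz^b}{Q}\,n\cdot(b-v)+\sum_{(i,j)}(n_i-n_j)\frac{z_i}{z_i+z_j}. \tag{9}$$

All terms are non-negative by (7), and $E$ is bounded on $D$.

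**Step 3. The main estimate.** Fix $\rho>0$. We show that

$$V\le KE^2\qquad\text{wherever }R\ge\rho, \tag{10}$$

with $K$ depending only on $Q$ and $\rho$.

At such a point every factor in (8) is at least $\rho$. Hence

$$z_i\le z_j/\rho\qquad\text{for }i,j\in I\text{ with }n_i\ge n_j. \tag{11}$$

Dividing single terms of (9) by the corresponding factors of (8) gives

$$z^{w-v}\le KE,\qquad\text{and}\qquad z_i/z_j\le E/\rho\quad\text{for }i,j\in I\text{ with }n_i>n_j. \tag{12}$$

Choose a variable $\zeta_i$ from each block $A_i$, and put $t_i=\zeta_i/\zeta_{i+1}$. By (11), variables in the same block have bounded ratios. So $z^b$ agrees with $\zeta_{r+1}^m\prod_it_i^{\,b(S_i)}$ up to factors bounded above and below. The first inequality of (12) becomes

$$t_r^{\kappa'}\le KE\,t_1^{\kappa}.$$

The new variables divide $t_1$ into $s$ successive ratios, each at most $E/\rho$. Thus

$$t_r^{\kappa'}\le KE^{1+s\kappa}.$$

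Since $1+s\kappa\ge2\kappa'$ and $E$ is bounded, $t_r\le KE^2$.

Finally, $A_r$ has the smallest positive weight. By (11), every variable of positive weight is at most $\zeta_r/\rho\le t_r/\rho$. This proves (10).

**Step 4. Every run jams.** Consider any run, and take $\rho\le R(z^0)$. By (10), $\hat V\le V-ch\sqrt V$ at every step, so $\sqrt{\hat V}\le\sqrt V-ch/2$. Therefore

$$\sum_kh_k\le K_\rho\sqrt{V(z^0)}<\infty . \tag{13}$$

Since $g$ is bounded, the run converges.

The sum $\sigma=x+y$ is constant along the run, and $\hat y=y(1-h/\sigma)$. All these multipliers are positive. By (13), $y$ decreases to a limit $y^*>0$. Hence for all $k$,

$$|g(z^k)|\ge y^*/\sigma,\qquad R(z^k)\le(1-y^*/\sigma)\sup R .$$

**Step 5. The loss can be almost total.** We may assume $\eta<1$. Take $x=\eta/4$ and $y=1/2-\eta/4$. Take the variables in $I$ proportional to $\tau^{n_j}$, with total mass $1/2$, where $0<\tau<1$.

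By (7), at these points $R$ exceeds some $\rho>0$ that does not depend on $\tau$. Also $V\to0$ as $\tau\to0$. So the open set defined by

$$R>\rho,\qquad K_\rho\sqrt V<\frac{\eta}{16},\qquad x+y>\frac14,\qquad\frac{x}{x+y}<\frac{3\eta}4$$

is non-empty. From a start in this set, $x$ increases by at most $\sum h_k<\eta/16$ in total. Thus $x/(x+y)\le\eta$ throughout the run, and $R(z^k)\le\eta\sup R$. This proves part (b). Q.E.D.

## 7 Another growth transformation for general denominators

The failure above arises because small coordinates force a short step on all coordinates. We avoid this by adding the constant to the numerator and denominator derivatives separately.

Any $R$ can be made balanced without changing its values on $D$: multiply each monomial of $P$ and $Q$ by suitable powers of the row sums. Assume this has been done, and let $m$ be the resulting degree. For $B>0$ define

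$$r_j=\left(\frac{\partial_j\log P+B}{\partial_j\log Q+B}\right)^{1/m},\qquad\hat z_j=\frac{z_jr_j}{\sum_{l\in\mathrm{row}(j)}z_lr_l}. \tag{14}$$

This is a damped form of iterative scaling [7], [11]. The point of the next theorem is that a slowly increasing constant forces the parameters themselves to converge.

**Theorem 2** *Let $R$ be balanced and bounded on $D$, with any denominator. Transformation (14) does not decrease $R$, for any $B>0$. If step $k$ uses $B_k=\log^3(k+3)$, then from every start in $D$ the iterates are asymptotically stationary, and*

$$g(z^k)\to0,\qquad\lim_lR(z^l)-R(z^k)=O(1/k).$$

*If $P$ is a monomial, the limiting value is $\sup_DR$.*

In particular, (14) approaches the supremum for the functions (3) and (8).

*Proof*

**Step 1.** Put $a_j=\alpha_j+Bz_j$ and $a_j'=\beta_j+Bz_j$, so that $r_j^m=a_j/a'_j$. Normalizing the rows does not change a balanced $R$. We apply Lemma 2, add the non-positive terms $Bz_j(\log r_j^m-r_j^m+1)$, and use $\log u\ge2(1-u^{-1/2})$. This gives

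$$m\log\frac{R(\hat z)}{R(z)}\ge\sum_j\Big[a_j\log\frac{a_j}{a_j'}-a_j+a'_j\Big]\ge H,\qquad H:=\sum_j\Big(\sqrt{a_j}-\sqrt{a'_j}\Big)^2 .$$

Since $a_j-a'_j=g_j$ and $a_j,a_j'\le m(1+Bz_j)$, we have $H\ge W(z,B)/(4m)$. We also have

$$H=\sum_ja_j'(r_j^{m/2}-1)^2\ge B\sum_jz_j(\sqrt{r_j}-1)^2 .$$

In each row $\sqrt z$ is a unit vector, and normalizing $\sqrt{rz}$ at most doubles its distance from $\sqrt z$. Hence $|\sqrt{\hat z}-\sqrt z|^2\le4H/B$.

Define $R^*$ and $\varepsilon_k$ as in Proposition 1. The two bounds yield

$$\varepsilon_k-\varepsilon_{k+1}\ge cW(z^k,B_k),\qquad\varepsilon_k-\varepsilon_{k+1}\ge cB_k\big|\sqrt{z^{k+1}}-\sqrt{z^k}\big|^2. \tag{15}$$

If some $\varepsilon_k$ is zero, the sequence has stopped at a zero of $g$. So assume that all $\varepsilon_k>0$.

**Step 2.** We have $W(z,B)\ge W(z,0)/(1+B)$. Lemma 3 and (15) give $\varepsilon_k-\varepsilon_{k+1}\ge c\varepsilon_k^2/B_k$ for large $k$. Summing the increments of $1/\varepsilon_k$, we get $\varepsilon_k=O(B_k/k)$.

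It follows that $B_k\le\varepsilon_k^{-\delta}$ for large $k$. Lemma 3 now applies with $B=B_k$ and gives $\varepsilon_k-\varepsilon_{k+1}\ge c\varepsilon_k^2$. Hence $\varepsilon_k=O(1/k)$. Moreover,

$$|g(z^k)|^2\le(1+B_k)W(z^k,B_k)\le KB_k\varepsilon_k\to0 .$$

**Step 3.** By (15) and the Cauchy–Schwarz inequality,

$$\sum_{2^i\le k<2^{i+1}}\big|\sqrt{z^{k+1}}-\sqrt{z^k}\big|\le K\Big(\frac{2^i\varepsilon_{2^i}}{B_{2^i}}\Big)^{1/2}=O(i^{-3/2}).$$

This is summable in $i$, so $z^k$ tends to a limit $z^*$.

**Step 4.** Suppose that $Q(z^*)>0$, and let $d_j=\lim g_j/z_j$. Since $g\to0$, we have $z_j^*d_j=0$. The derivatives in (14) are bounded, so

$$r_j=1+\frac{d_j+o(1)}{mB_k},$$

and each normalizing sum in (14) is $1+o(1/B_k)$. If $d_j>0$, then $z_j^k$ eventually increases, which contradicts $z_j^*=0$. This proves condition 3.

The assertion about monomial numerators follows from Lemma 1(b). Q.E.D.

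## 8 Comparison with continuous parameters

The Gaussian formulas are derived in [12] as a limit of (1), but they do not inherit its jamming. Let $R$ be a twice continuously differentiable function of the densities $N_{ij}=N(y_i,\mu_j,\sigma_j)$, and assume it is bounded above. With $c_{ij}=N_{ij}\,\partial R/\partial N_{ij}$, the formulas are

$$\hat\mu_j=\frac{\sum_ic_{ij}y_i+C\mu_j}{\sum_ic_{ij}+C},\qquad\hat\sigma_j^2=\frac{\sum_ic_{ij}y_i^2+C(\mu_j^2+\sigma_j^2)}{\sum_ic_{ij}+C}-\hat\mu_j^2. \tag{16}$$

We measure gradients and distances in the Fisher metric $\sum_j(d\mu_j^2+2d\sigma_j^2)/\sigma_j^2$.

**Proposition 2** *From every start, the constants in (16) can be chosen so that $R$ does not decrease and $\liminf|\mathrm{grad}\,R|=0$.*

*Proof*
This is the standard line search argument. By the expansions (62) and (66) of [12], the step equals $C^{-1}\mathrm{grad}\,R+O(C^{-2})$, uniformly on compact sets. A point with zero gradient is fixed by (16). At any other point, take the least $C\in\{1,2,4,\dots\}$ for which the step is defined, moves a distance at most $2|\mathrm{grad}\,R|/C$, and gains at least $|\mathrm{grad}\,R|^2/(2C)$.

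Suppose that $|\mathrm{grad}\,R|\ge\eta>0$ at all steps. Each distance is then at most $4/\eta$ times the gain, so the total distance is finite. The metric is a product of hyperbolic metrics and is complete, so the iterates stay in a compact set. There the chosen constants are bounded and the gains are bounded below. This contradicts the upper bound on $R$. Q.E.D.

On a simplex, the Fisher metric places the boundary at a finite distance. This is what leaves room for the runs of Theorem 1(b).

## 9 Appendix

Here we prove Lemma 3. It is a weighted inequality of Łojasiewicz type, and the use of a curve of almost minimal gradient follows Kurdyka [13]. The additional point is that $c$ does not depend on $B$.

We use the following facts about semialgebraic sets and functions [3], [8].

- Definitions with quantifiers over the reals preserve semialgebraicity.
- From a semialgebraic family of non-empty sets one can choose a point semialgebraically.
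- A semialgebraic function satisfies a non-zero polynomial equation.
- A semialgebraic function of one variable has a convergent Puiseux expansion near $0^+$ and near $+\infty$, which may be differentiated term by term.

If $\varepsilon(z)$ does not take arbitrarily small positive values, there is nothing to prove. Otherwise, since $D$ is connected, it takes every value in some interval $(0,\varepsilon_1)$ with $\varepsilon_1<1$. For $\varepsilon$ in this interval put

$$\varphi(B,\varepsilon)=\inf\{W(z,B):z\in D,\ \varepsilon(z)=\varepsilon\}.$$

Choose a semialgebraic map $z(B,\varepsilon)$ into this level set with $W\le\varphi+\varepsilon^3$. Each coordinate satisfies a non-zero polynomial equation $\Phi_j(B,\varepsilon,z_j)=0$. Let $d\ge1$ bound the degrees of these polynomials.

Fix $B$ such that no $\Phi_j(B,\cdot,\cdot)$ vanishes identically. This excludes only finitely many values. As $\varepsilon\to0$, the coordinate $z_j$ is asymptotic to a positive multiple of $\varepsilon^{\nu_j}$, with $\nu_j\ge0$. Two different monomials $\varepsilon^pz_j^q$ and $\varepsilon^{p'}z_j^{q'}$ of $\Phi_j(B,\cdot,\cdot)$ must have the same order. Hence

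$$\nu_j=\frac{p-p'}{q'-q}\le d .$$

Put $\xi_j=\varepsilon\,\partial_\varepsilon z_j/z_j$. Then $\xi_j\to\nu_j$. Also $z_j\xi_j^2\to0$, because either $z_j\to0$ or $\nu_j=0$.

Differentiate the identity $\log R=\log R^*+\log(1-\varepsilon)$ along the curve. The row sums are constant, so $\sum g_j\xi_j=-\varepsilon/(1-\varepsilon)$. By the Cauchy–Schwarz inequality,

$$\varepsilon^2\le W\sum_j(1+Bz_j)\xi_j^2\le(\varphi+\varepsilon^3)(Nd^2+o(1)).$$

Therefore $\varphi(B,\varepsilon)\ge c\varepsilon^2$ for all sufficiently small $\varepsilon$, where $c=1/(2Nd^2)$. Since $\varphi$ is non-increasing in $B$, this also holds for the excluded values of $B$.

Let $e(B)\le\varepsilon_1$ be the largest number such that this inequality holds on $(0,e(B))$. The function $e$ is positive and semialgebraic. So $e(B)>B^{-M}$ for some $M\ge1$ and all large $B$. Put $\delta=1/M$. For small $\varepsilon$, the value $B=\varepsilon^{-\delta}$ then satisfies $\varepsilon<e(B)$. This gives the inequality for that $B$, and monotonicity gives it for all smaller $B$. Q.E.D.
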